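# Wasserstein uncertainty propagation is exact to second order: two-sided bounds and optimal constants for score-based generative models

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Wasserstein uncertainty propagation (WUP) theorem of Mimikos-Stamatopoulos, Zhang and Katsoulakis bounds the Wasserstein-1 ($\mathbf d_1$) error of a diffusion by its $L^2$ drift error, with a factor that depends on the Lipschitz constant $L$ of the learned drift. We prove a two-sided version in which neither drift is regular. The error in any bounded observable equals an explicit linear functional of the drift error, up to a quadratic remainder with a sharp universal constant. For score-based generative models with arbitrary data, the linear term is at most $5d^{3/4}$ times the time integral of the score error, and the exponent $3/4$ is optimal. The linear term is also controlled by negative Sobolev norms of every order. Finally, we determine the best constants in the original inequality on a torus of side $R$, up to universal factors and outside a bounded range of $LR^2$. They are dimension-free when $LR^2\le 1/4$ and grow like $\sqrt d$ when $LR^2$ is large.

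## 1 Introduction

A score-based generative model (SGM) produces samples by running a diffusion with a learned drift. Its reliability therefore depends on how a Fokker–Planck equation responds to an error in the drift. The WUP theorem [1, Theorem 3.1] quantifies this response. Let $m^1,m^2$ evolve from $m_1,m_2$ under a learned drift $b^1$ and a true drift $b^2$. On a torus of diameter $D$, the theorem reads
$$\mathbf d_1(m^1(T),m^2(T))\le CD^{3/2}(1+\sqrt L)\big(\mathbf d_1(m_1,m_2)+\varepsilon\big),\tag{1.1}$$
where $L=\|\nabla b^1\|_\infty$ and $\varepsilon=\|b^1-b^2\|_{L^2(m^2)}$. It has two companions in total variation (TV).

This leaves three questions. The Lipschitz constant of a trained network is rarely known, so can it be avoided? The estimate is one-sided, so what is the actual error? And what are the right constants? We address all three. In particular, natural drift errors of size $\varepsilon$ turn out to move the output by only $O(\varepsilon^2)$, which neither (1.1) nor the Girsanov–Pinsker bound detects.

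### Contributions

- **A two-sided WUP theorem (Theorem 3.1).** For measurable drifts, we identify the TV and $\mathbf d_1$ errors up to a remainder of order $\varepsilon^2$. The test functions come from the true drift, and the drift error is measured under the true law.
- **Optimal constants (Theorem 3.2).** The best coefficients of $\mathbf d_1(m_1,m_2)$ and $\varepsilon$ in (1.1) are of order $1$ and $R$ when $LR^2\le1/4$. They are of order $R\sqrt{dL}$ and $R\sqrt d$ when $LR^2$ exceeds a universal constant.
- **Robustness of SGMs (Theorem 3.3, Corollary 3.4).** For every data distribution, the leading term needs the score error only in $L^1$ in time, and in a negative Sobolev norm in space. With the $L^2$ norm in space, the optimal dimension factors are $d^{3/4}$ for $\mathbf d_1$ and $d^{1/4}$ for TV.

### Related work

The closest successor of [1] is [2]. It proves a WUP bound on $\mathbb R^d$ with the factor $e^{LT}$, allows degenerate noise, and obtains large-time decay on the torus by reflection coupling. Wasserstein bounds that are linear in the time integral of the score error appear in [3, 4], under one-sided Lipschitz assumptions on the network. As discussed in [5], coupling proofs either impose regularity on the network or measure its error along the sampler. Theorem 3.1 does neither.

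Entropy methods [6, 7] need no Lipschitz constant, but give upper bounds of order $\varepsilon$. The same holds, block by block, for the time-weighted bound of [8], which is used in recent statistical work [9]. In [10] the error is reduced to its gradient part, and [12] examines what is lost by comparing path laws. A perturbative divergence lower bound is proved in [11], with constants depending on additional integrability assumptions. Our first-order term is the classical linear response [13, 14]. To our knowledge, its universal remainder bound and the resulting two-sided estimates are new.

Componentwise reflection coupling gives dimension-free contraction in $\ell^1$-type metrics [15]. Operator-norm conditions and one-coordinate conditioning are familiar for reversible spin systems [16, 17]. Our Euclidean estimate for general drifts combines that viewpoint with the shift coupling of [18]. Part (i) of Theorem 3.2 only assembles classical tools [7, 19]; parts (ii) and (iii) are the new content.

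Lemma 6.1 bounds the derivative of a minimum mean-square error. A bound of order $d^2$ for such derivatives is in [20]. Distribution-free regularity is also the subject of [21], and we claim no priority for the lemma itself. The matching example uses standard random coding and information-spectrum arguments [22].

## 2 Background and notation

Let $\Omega$ be $\mathbb R^d$ or the torus $R\mathbb T^d=(\mathbb R/R\mathbb Z)^d$, whose diameter is $D=R\sqrt d/2$. The proof in [1] uses its size parameter as a bound on the diameter, which is why (1.1) is written with $D$. All Lipschitz constants are Euclidean, and $c,C$ denote positive universal constants.

An *observable* is a bounded Lipschitz function $\psi$. The distances $\mathbf d_1$ and TV are the suprema of $\int\psi\,d(\nu_1-\nu_2)$ over observables with $\operatorname{Lip}\psi\le1$ and with $0\le\psi\le1$, respectively.

A *drift* is a Borel field on $[0,T]\times\Omega$ that is bounded on the torus, or of at most linear growth on $\mathbb R^d$. This bound enters none of our estimates. For $i=1,2$, let $m^i(t)$ be the law of
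$$dX_t=b^i(t,X_t)\,dt+\sqrt2\,dW_t,\qquad X_0\sim m_i.\tag{2.1}$$
Then $\partial_tm^i-\Delta m^i+\operatorname{div}(m^ib^i)=0$; the sign of $b^i$ is reversed in [1]. Set
$$\varepsilon^2=\int_0^T\!\!\int|b^1-b^2|^2\,dm^2(t)\,dt,\qquad \phi^i(t,x)=\mathbb E^{b^i}[\psi(X_T)\mid X_t=x].$$

We use three standard facts.

First, $\phi^i$ solves the Kolmogorov backward equation in $W^{1,2}_{p,\mathrm{loc}}$ for all finite $p$, and Itô's formula applies to it [23]. Along the $b^i$-diffusion,
$$\psi(X_T)=\phi^i(t,X_t)+\sqrt2\int_t^T\nabla\phi^i(s,X_s)\cdot dW_s.\tag{2.2}$$

Second, Girsanov's theorem holds under linear growth [24, Section 3.5]. For a common initial law, the density of the $b^1$-path law with respect to the $b^2$-path law is the martingale
$$Z_t=\exp\big(N_t-\tfrac12\langle N\rangle_t\big),\qquad N_t=\tfrac1{\sqrt2}\int_0^t(b^1-b^2)(s,X_s)\cdot dW_s.$$
Since $\mathbb E\langle N\rangle_T=\varepsilon^2/2$, Pinsker's inequality gives
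$$\mathrm{TV}(m^1(t),m^2(t))\le\varepsilon/\sqrt8\qquad\text{if }m_1=m_2.\tag{2.3}$$

Third, if $\nabla\phi^1$ is bounded, Itô's formula for $\phi^1$ along the $b^2$-diffusion gives the duality identity of [1]:
$$\int\psi\,d(m^1(T)-m^2(T))=\int\phi^1(0)\,d(m_1-m_2)+\int_0^T\!\!\int\nabla\phi^1\cdot(b^1-b^2)\,dm^2\,dt.\tag{2.4}$$

### The generative model

Let $\mu$ be any data distribution. Let $Y_r=Y_0+\sqrt2W_r$ with $Y_0\sim\mu$, and write $\eta(r)$ for its law. Fix an early stopping level $0<\delta<T$.

The reversed process $Y_{T-t}$ solves (2.1) on $[0,T-\delta]$ with $b^2(t)=2\nabla\log\eta(T-t)$ [25]. This field is bounded on the torus. On $\mathbb R^d$ it has linear growth, because Jensen's inequality gives
$$r|\nabla\log\eta(r,x)|^2\le-\log\int e^{-|x-y|^2/4r}\,d\mu(y).$$

The generated law $m_g$ is the law at time $T-\delta$ of (2.1) with the drift $b^1(t)=2\mathbf s_\theta(T-t)$, started from a reference law $\nu$. We write $\|\cdot\|_r$ for the norm of $L^2(\eta(r))$ and set
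$$\xi=\mathbf s_\theta-\nabla\log\eta,\qquad \mathcal J=\int_\delta^T\|\xi\|_r^2\,dr,\qquad \iota=\mathrm{TV}(\nu,\eta(T)).$$
Thus $\mathcal J=\varepsilon^2/4$ is the explicit score matching (ESM) loss, which we assume finite.

## 3 A second-order approach to uncertainty quantification in SGMs

### 3.1 Two-sided Wasserstein uncertainty propagation theorem

Replace $\phi^1$ by $\phi^2$ on the right of (2.4), and call the result the *response*:
$$\Lambda(\psi)=\int\phi^2(0)\,d(m_1-m_2)+\int_0^T\!\!\int\nabla\phi^2\cdot(b^1-b^2)\,dm^2\,dt.$$
For a fixed true model, $\Lambda$ is linear in the errors $m_1-m_2$ and $b^1-b^2$.

**Theorem 3.1 (Two-sided WUP).** *Let $b^1,b^2$ be any drifts on $\mathbb R^d$ or $R\mathbb T^d$, and suppose that $H:=\mathrm{KL}(m_2\|m_1)+\varepsilon^2/4$ is finite. Every observable satisfies*
$$\Big|\int\psi\,d(m^1(T)-m^2(T))-\Lambda(\psi)\Big|\le(\sup\psi-\inf\psi)\,H.\tag{3.1}$$
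*Consequently,*
$$\Big|\mathrm{TV}(m^1(T),m^2(T))-\sup_{0\le\psi\le1}\Lambda(\psi)\Big|\le H,$$
*and on the torus*
$$\Big|\mathbf d_1(m^1(T),m^2(T))-\sup_{\operatorname{Lip}\psi\le1}\Lambda(\psi)\Big|\le DH.$$
*The right side of (3.1) cannot be multiplied by any constant below $1$, even for smooth drifts and $m_1=m_2$.*

If the initial entropy is infinite, one can first replace $m_1$ by $m_2$. This changes $m^1(T)$ by at most $\mathrm{TV}(m_1,m_2)$ in TV. When $b^1$ is Lipschitz, the next theorem bounds this change by $\mathbf d_1(m_1,m_2)$.

### 3.2 Optimal constants for Lipschitz drifts

On $R\mathbb T^d$, let $K_0$ and $K_1$ be the smallest constants, depending on $(d,R,L)$, such that
$$\mathbf d_1(m^1(T),m^2(T))\le K_0\,\mathbf d_1(m_1,m_2)+K_1\,\varepsilon$$
for all $T,m_1,m_2,b^2$ and all $b^1$ that are $L$-Lipschitz in space. The two constants can be minimized separately, by the triangle inequality through the $b^1$-flow of $m_2$.

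**Theorem 3.2 (Optimal WUP constants).** *Let $b^1$ be $L$-Lipschitz in space.*

*(i) We always have $K_0\le(1+dLR^2/16)^{1/2}$ and $K_1\le R\sqrt{d/32}$. On either domain,*
$$\mathrm{TV}(m^1(T),m^2(T))\le\min\Big\{\mathrm{TV}(m_1,m_2),\ \tfrac12\sqrt{L+\tfrac1{2T}}\;\mathbf d_1(m_1,m_2)\Big\}+\frac{\varepsilon}{\sqrt8}.$$

*(ii) If $LR^2\le1/4$, then in every dimension*
$$\mathbf d_1(m^1(T),m^2(T))\le\frac43e^{-\frac{T}{5R^2}}\mathbf d_1(m_1,m_2)+\frac43\int_0^Te^{-\frac{T-t}{5R^2}}\|b^1-b^2\|_{L^1(m^2(t))}\,dt.\tag{3.2}$$
*Moreover, $1\le K_0\le4/3$ and $R/(4\pi)\le K_1\le3R$.*

*(iii) There is a universal $\beta_0$ such that, if $LR^2\ge\beta_0$, then $K_0\ge cR\sqrt{dL}$ and $K_1\ge cR\sqrt d$ in every dimension.*

Part (i) sharpens all three estimates of [1, Theorem 3.1]. Part (iii) shows that its $\mathbf d_1$ constants have the right order for large $LR^2$.

### 3.3 Robustness under explicit score matching

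For $r\in(\delta,T]$ let $\phi_r(x)=\mathbb E[\psi(Y_\delta)\mid Y_r=x]$, and define
$$\mathcal R=\sup_{\operatorname{Lip}\psi\le1}\ 2\int_\delta^T\!\!\int\nabla\phi_r\cdot\xi\,d\eta(r)\,dr.$$
This is a seminorm of the score error, determined by the data and the noising process. To estimate it, let $r_k=\max(4^{-k}T,\delta)$ for $0\le k\le n$, where $n$ is the first index with $r_n=\delta$. For integers $j\ge0$, define the negative Sobolev seminorm
$$\|\xi\|_{-j,r}=\sup\Big\{\int\xi(r)\cdot\nabla w\,d\eta(r):\ w\text{ smooth},\ \max_{0\le l\le j}(r-\delta)^{l/2}\|\nabla^{l+1}w\|_r\le1\Big\}.$$

**Theorem 3.3 (ESM bounds).** *Let $\mu$ be arbitrary.*

*(a) On the torus, every learned score satisfies*
$$|\mathbf d_1(m_g,\eta(\delta))-\mathcal R|\le D(\mathcal J+\iota).$$

*(b) On either domain, if $|\mathbf s_\theta(r,x)|\le B/\sqrt r$ for some $B\ge\sqrt d$, then*
$$|\mathbf d_1(m_g,\eta(\delta))-\mathcal R|\le76B\int_\delta^T\!\sqrt r\,\|\xi\|_r^2\,dr+12\sqrt T\,(e^{-B^2}+B\iota)+\mathbf d_1(\nu,\eta(T)).$$

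*(c) On either domain, and for every $j\ge0$,*
$$\mathcal R\le\min\Big\{5d^{3/4}\!\int_\delta^T\!\|\xi\|_r\,dr,\ \ 2\sum_{k=1}^n\Big(d\,r_{k-1}\!\int_{r_k}^{r_{k-1}}\!\|\xi\|_r^2\,dr\Big)^{1/2},\ \ C_{j,d}\!\int_\delta^T\!\|\xi\|_{-j,r}\,dr\Big\},\tag{3.3}$$
$$\mathrm{TV}(m_g,\eta(\delta))\le d^{1/4}\int_\delta^T\frac{\|\xi\|_r}{\sqrt{r-\delta}}\,dr+\mathcal J+\iota.\tag{3.4}$$

*(d) The exponents $3/4$ and $1/4$ are optimal. For every large $d$ there are a torus, a finitely supported $\mu$, times $\delta<T$ and a nonzero bounded field $v$ with the following property. If $\nu=\eta(T)$, $\xi=\lambda v$ and $\lambda>0$ is small, then*
$$\mathbf d_1(m_g,\eta(\delta))\ge cd^{3/4}\!\int_\delta^T\!\|\xi\|_r\,dr,\qquad \mathrm{TV}(m_g,\eta(\delta))\ge cd^{1/4}\!\int_\delta^T\!\frac{\|\xi\|_r}{\sqrt{r-\delta}}\,dr.$$

In (d) we have $\mathcal J=O(\lambda^2)$, so enlarging the coefficient of $\mathcal J$ cannot lower either exponent. The hypothesis in (b) can be enforced by clipping the network. The middle bound in (3.3) has the form of the block estimate of [8], with no logarithmic factor.

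**Remark (A gain by a square).** Work on the torus with $\iota=0$.

- Suppose $\|\xi\|_r=1$ on an interval of length $h$ near a fixed noise level, and $\xi=0$ elsewhere. The bounds (1.1) and (2.3) and the block estimate are of order $\sqrt h$ at best. Theorem 3.3 gives $(5d^{3/4}+D)h$, however rough $\xi$ is.
- Let $\xi=\lambda\sin(2\pi px_1/R)\,\mathbf e_1$ with $p\in\mathbb N$. This is a gradient field, so projecting onto gradients leaves an error of order $\lambda$. As $p\to\infty$, Rellich's theorem gives $\|\xi\|_{-1,r}\to0$ for each $r$. By dominated convergence, $\limsup_p\mathbf d_1(m_g,\eta(\delta))\le DT\lambda^2$.

### 3.4 Robustness under denoising score matching

Let $\mu^N$ be the empirical measure of any sample. A superscript $N$ means that $\mu$ is replaced by $\mu^N$, including in the norms. By [26], $\|\xi^N\|_r^2$ is the excess of the empirical denoising score matching (DSM) loss at level $r$ over its minimum.

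**Corollary 3.4 (Pointwise DSM generalization).** *On the torus,*
$$|\mathbf d_1(\mu,m_g)-\mathcal R^N|\le\underbrace{\mathbf d_1(\mu,\mu^N)}_{\text{finite sample}}+\underbrace{\sqrt{2d\delta}}_{\text{early stopping}}+\underbrace{D\iota^N}_{\text{reference law}}+\underbrace{D\mathcal J^N}_{\text{second-order score error}}.$$
*The response $\mathcal R^N$ satisfies (3.3), and also $\mathcal R^N\le D\sqrt{\mathcal J^N/2}$.*

Unlike [1, Theorem 3.3], this involves no density lower bound and no derivative of the network. Passing through $\mu^N$, which makes the sampling term linear, is standard; see for example [2].

## 4 Proof sketches: the true flow supplies the test functions

Identity (2.4) contains $\nabla\phi^1$, which is why [1] needs a gradient estimate for the learned flow. We instead expand the Girsanov density as $Z=1+N+U$. The term $N$ produces the response. The remainder $U$ need not be small in $L^2$. However, it is a difference of two nonnegative variables whose means both equal the relative entropy, so it is of second order in $L^1$.

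It remains to estimate $\nabla\phi^2$ in $L^2(m^2)$. For SGMs, the square of this norm is half the derivative of a minimum mean-square error. Changing the noise variance by a relative amount $h$ changes the law of the noise by about $h\sqrt d$. This leads to the exponent $3/4$.

For the dimension-free estimate, we use that $\partial_i\psi$ has mean zero on every circle in direction $i$. It then suffices for each coordinate to be roughly uniform given the others. The joint law may remain far from uniform.

## 5 Proofs of main results

The examples for the optimality statements are in Appendix A.

### Theorem 3.1

We may assume $0\le\psi\le1$. Let $\mathbb E$ refer to the $b^2$-diffusion started from $m_2$. Write the Lebesgue decomposition $m_1=\zeta m_2+m_s$, and let $\sigma=m_s(\Omega)$. We abbreviate $\zeta(X_0)$ to $\zeta$. Then
$$\zeta>0\ \text{a.s.},\qquad \mathbb E\zeta=1-\sigma,\qquad -\mathbb E\log\zeta=\mathrm{KL}(m_2\|m_1).$$

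Girsanov's theorem and the definition of $\phi^2$ give
$$\int\psi\,dm^1(T)=\mathbb E[\zeta Z_T\psi(X_T)]+\int\phi^1(0)\,dm_s,$$
$$\int\psi\,dm^2(T)+\int\phi^2(0)\,d(m_1-m_2)=\mathbb E[\zeta\psi(X_T)]+\int\phi^2(0)\,dm_s.$$
By (2.2) and the Itô isometry,
$$\mathbb E[N_T\psi(X_T)]=\int_0^T\!\!\int\nabla\phi^2\cdot(b^1-b^2)\,dm^2\,dt.$$
With $U_t=\zeta Z_t-\zeta-N_t$, we obtain
$$\int\psi\,d(m^1(T)-m^2(T))-\Lambda(\psi)=\mathbb E[U_T\psi(X_T)]+\int(\phi^1-\phi^2)(0)\,dm_s.\tag{5.1}$$

The last term has absolute value at most $\sigma$. For the first, let $f(z)=z-1-\log z\ge0$. Since $\log Z_t=N_t-\frac12\langle N\rangle_t$,
$$U_t=f(\zeta Z_t)-\big[f(\zeta)+\tfrac12\langle N\rangle_t\big].\tag{5.2}$$
At $t=T$ the bracket has mean $H-\sigma$. As $\mathbb EU_T=0$, so does $f(\zeta Z_T)$. Both variables are nonnegative, so their expectations against $\psi(X_T)$ lie in $[0,H-\sigma]$. Hence $|\mathbb E[U_T\psi(X_T)]|\le H-\sigma$, which proves (3.1).

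Taking suprema over $\psi$ gives the two metric statements. ∎

### Theorem 3.2(i) and the upper bounds in (ii)

Write $\phi=\phi^1$. To bound its Lipschitz constant, we may mollify $\psi$ and $b^1$ in space. This preserves their Lipschitz bounds, and the solutions converge by Gronwall's inequality. The Jacobian $J_t=\nabla_xX_t$ of the $b^1$-flow satisfies $\|J_t\|\le e^{Lt}$ and $\|J_t-I\|\le e^{Lt}-1$, and
$$\nabla\phi(0,x)=\mathbb E_x[J_t^\top\nabla\phi(t,X_t)].\tag{5.3}$$

*Part (i).* We may take $L>0$. By (5.3), $\mathbb E_x|\nabla\phi(t,X_t)|^2\ge e^{-2Lt}|\nabla\phi(0,x)|^2$. Integrating in $t$ and using (2.2) gives the reverse Poincaré inequality
$$(\operatorname{Lip}\phi(0))^2\le\frac{L}{1-e^{-2LT}}\sup_x\operatorname{Var}_x\psi(X_T)\le\Big(L+\frac1{2T}\Big)\sup_x\operatorname{Var}_x\psi(X_T).\tag{5.4}$$
If $0\le\psi\le1$, the variance is at most $1/4$. This bounds the effect of replacing $m_1$ by $m_2$, and (2.3) completes the TV estimate.

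If $\psi$ is 1-Lipschitz on the torus, the variance is at most $D^2/4$. With $y=e^{2LT}$, (5.3) and (5.4) give
$$(\operatorname{Lip}\phi(0))^2\le\min\Big\{y,\ \frac{LD^2}4\cdot\frac y{y-1}\Big\}\le1+\frac{LD^2}4.$$
This is the bound on $K_0$. The bound on $K_1$ follows from (2.3) and $\mathbf d_1\le D\,\mathrm{TV}$.

*Part (ii).* First let $T=\tau:=R^2/2$, so that $L\tau\le1/8$. Let $\operatorname{Lip}\psi\le1$, and let $m$ be the law of $X_\tau$ started at $x$.

The process $X_t+(t/\tau)h\mathbf e_i$ also starts at $x$, and its drift is within $|h|(L+1/\tau)$ of $b^1$ everywhere. By (2.3),
$$\|m(\cdot-h\mathbf e_i)-m\|_{L^1}\le|h|\,\frac{1+L\tau}{\sqrt{2\tau}}\le\frac{9|h|}{8R}.$$

We claim that this implies $|\int\nabla\psi\,dm|\le3/4$. After convolving with a heat kernel, we may assume that $m$ is smooth and positive, with $\|\partial_im\|_{L^1}\le9/(8R)$. Set
$$\underline m_i=\min_{x_i}m,\qquad q_i=1-\underline m_i/m\in[0,1].$$
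On a circle, the oscillation of a function is at most half its total variation. Therefore
$$\int q_i^2\,dm\le\int(m-\underline m_i)\,dx\le\frac R2\|\partial_im\|_{L^1}\le\frac9{16}.$$
Since $\underline m_i$ does not depend on $x_i$, we have $\int\partial_i\psi\,\underline m_i\,dx=0$. For every unit vector $v$ it follows that
$$\Big|\int v\cdot\nabla\psi\,dm\Big|=\Big|\int\sum_iv_iq_i\,\partial_i\psi\,dm\Big|\le\Big(\sum_iv_i^2\int q_i^2\,dm\Big)^{1/2}\le\frac34.$$
This proves the claim.

Now (5.3) at $t=\tau$ gives $\operatorname{Lip}\phi(0)\le\frac34+e^{1/8}-1<e^{-1/10}$. The same argument applies to every time interval of length $\tau$, and a shorter interval costs at most a factor $e^{1/8}$. For general $T$, iteration gives
$$\operatorname{Lip}\phi(t)\le e^{1/8+1/10}\,e^{-(T-t)/(10\tau)}\le\tfrac43e^{-(T-t)/(5R^2)}.$$
Inserting this in (2.4) proves (3.2). Thus $K_0\le4/3$, and Cauchy–Schwarz gives $K_1\le\frac43\sqrt{5/2}\,R\le3R$. ∎

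### Theorem 3.3(a)–(c)

*Part (a).* Replacing $\nu$ by $\eta(T)$ changes $m_g$ by at most $\iota$ in TV, hence by at most $D\iota$ in $\mathbf d_1$. Theorem 3.1 then applies on $[0,T-\delta]$, with $H=\mathcal J$ and $\phi^2(T-r)=\phi_r$.

*Part (b).* Let $\operatorname{Lip}\psi\le1$. The expected displacement of the learned process is at most $4B\sqrt T+\sqrt{2dT}\le6B\sqrt T$, so $|\phi^1(0)-\psi|\le6B\sqrt T$. Replacing $\nu$ by $\eta(T)$ therefore costs at most $\mathbf d_1(\nu,\eta(T))+12B\sqrt T\iota$. Assume from now on that $\nu=\eta(T)$.

Set
$$t_k=T-r_k,\qquad \Delta_k=\psi(X_{t_k})-\psi(X_{t_{k-1}}),\qquad \mathcal J_k=\int_{r_k}^T\|\xi\|_r^2\,dr.$$
The process $U=Z-1-N$ is a martingale with $U_0=0$. So the remainder in (5.1) equals $\sum_k\mathbb E[U_{t_k}\Delta_k]$. We have $\mathbb EN_{t_k}^2=2\mathcal J_k$, and (5.2) gives $\mathbb E|U_{t_k}|\le2\mathcal J_k$.

Under each of the two path laws, $|\Delta_k|\le\sqrt{r_{k-1}}\,(4B+\sqrt2|G|)$ for a standard Gaussian vector $G$. Since $B\ge\sqrt d$, Gaussian concentration gives $\mathbb P(|G|>3B+u)\le e^{-2B^2-u^2/2}$ for $u\ge0$. Thus the excess
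$$\Delta_k'=(|\Delta_k|-9B\sqrt{r_{k-1}})_+$$
has $L^2$ norm at most $2\sqrt{r_{k-1}}\,e^{-B^2}$ under both laws. On the excess we use $|U|\le Z+1+|N|$, where the factor $Z$ changes the expectation to the learned law. This gives
$$\begin{aligned}|\mathbb E[U_{t_k}\Delta_k]|&\le18B\sqrt{r_{k-1}}\,\mathcal J_k+(2+\sqrt{2\mathcal J_k})\cdot2\sqrt{r_{k-1}}\,e^{-B^2}\\&\le\sqrt{r_{k-1}}\,\big(19B\mathcal J_k+6e^{-B^2}\big).\end{aligned}$$
Finally, $\sum_k\sqrt{r_{k-1}}\le2\sqrt T$ and $\sum_{k:\,r_k\le r}\sqrt{r_{k-1}}\le4\sqrt r$. Summing over $k$ and taking suprema over $\psi$ proves (b).

*Part (c).* The response to $\xi$ is at most $2\int_\delta^T\|\nabla\phi_r\|_r\|\xi\|_r\,dr$. We apply Lemma 6.1 below.

The pointwise bound in (6.2) gives the first estimate in (3.3). The integrated bound in (6.2), with Cauchy–Schwarz on each block, gives the second. The third follows from (6.4) and the definition of $\|\xi\|_{-j,r}$. For (3.4), replace $\nu$ by $\eta(T)$ and combine Theorem 3.1 with (6.3). ∎

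### Corollary 3.4

Apply Theorem 3.3 to $\mu^N$, and use $\mathbf d_1(\mu,\eta^N(\delta))\le\mathbf d_1(\mu,\mu^N)+\sqrt{2d\delta}$. For the last bound, (6.1) gives $\int_\delta^T\|\nabla\phi_r\|_r^2\,dr\le D^2/8$, and Cauchy–Schwarz concludes. ∎

## 6 Analysis of the response functional

Fix an observable $\psi$. Let $g(r)=\|\nabla\phi_r\|_r$ and $V(r)=\mathbb E(\psi(Y_\delta)-\phi_r(Y_r))^2$. Applying (2.2) to the reversed process gives
$$V(r)=2\int_\delta^rg(s)^2\,ds.\tag{6.1}$$

**Lemma 6.1.** *The following hold on either domain, for every $\mu$ and almost every $r\in(\delta,T)$. If $\operatorname{Lip}\psi\le1$, then*
$$g(r)^2\le2\sqrt6\,d^{3/2},\qquad\int_\delta^rg^2\le d\,(r-\delta).\tag{6.2}$$
*If $0\le\psi\le1$, then*
$$4g(r)^2\le\sqrt d/(r-\delta).\tag{6.3}$$
*If $\operatorname{Lip}\psi\le1$ and $l\ge0$, then*
$$(r-\delta)^{l/2}\|\nabla^{l+1}\phi_r\|_r\le C_{l,d}.\tag{6.4}$$

*Proof.* Put $u=r-\delta$ and write $Y_r=Y_\delta+\sqrt{2u}\,G$, with $G$ standard Gaussian and independent of $Y_\delta$. Let $F=\psi(Y_\delta)-\phi_r(Y_r)$.

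For $0<h<u$, let $\Theta_h$ be the density of $\mathcal N(0,(1+h/u)I)$ with respect to $\mathcal N(0,I)$. A Gaussian integral gives
$$\operatorname{Var}\Theta_h(G)=(1-h^2/u^2)^{-d/2}-1.$$
Conditional expectation minimizes the mean-square error, so using $\phi_r$ at level $r+h$ can only increase it:
$$V(r+h)\le\mathbb E(\psi(Y_\delta)-\phi_r(Y_{r+h}))^2=\mathbb E[F^2\Theta_h(G)].$$
Thus $V(r+h)-V(r)\le\operatorname{Cov}(F^2,\Theta_h(G))$. Apply Cauchy–Schwarz, divide by $h$ and let $h\downarrow0$. By (6.1), for almost every $r$,
$$2g(r)^2\le\frac{\sqrt{d/2}}u\,\sqrt{\operatorname{Var}(F^2)}.\tag{6.5}$$

If $0\le\psi\le1$, then $\operatorname{Var}(F^2)\le1/4$, and (6.3) follows.

If $\operatorname{Lip}\psi\le1$, set $A=\psi(Y_\delta)-\psi(Y_r)$. Then $|A|\le\sqrt{2u}\,|G|$ and $F=A-\mathbb E[A\mid Y_r]$. Hence $V(r)\le2du$ and
$$\|F\|_4^2\le4\|A\|_4^2\le8u\sqrt{d(d+2)}\le8\sqrt3\,ud.$$
With (6.1) and (6.5), this proves (6.2).

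For (6.4), let $\langle\cdot\rangle_x$ denote expectation given $Y_r=x$. On the torus, first lift $\eta(\delta)$ to a periodic measure. Bayes' formula gives
$$\phi_r(x+\sqrt{2u}\,z)-\psi(x)=\frac{\langle Ae^{-z\cdot G}\rangle_x}{\langle e^{-z\cdot G}\rangle_x}.$$
A derivative of order $l+1$ at $z=0$ is a fixed linear combination of products $\langle AG^{\alpha_0}\rangle_x\prod_i\langle G^{\alpha_i}\rangle_x$, whose multi-indices have total degree $l+1$. By Hölder's inequality, each product is at most $\sqrt{2u}\,\langle|G|^{l+2}\rangle_x$ in absolute value. By Jensen's inequality, this has $L^2(\eta(r))$ norm at most $C_{l,d}\sqrt u$. Dividing by $(2u)^{(l+1)/2}$ proves (6.4). ∎

## 7 Discussion: what the score matching loss does and does not measure

For arbitrary data, the $\mathbf d_1$ error of an SGM is determined by the weak seminorm $\mathcal R$, up to a remainder of the size of the loss. The square root of the loss is only an upper bound for $\mathcal R$. It greatly overestimates the effect of errors that oscillate in space or occupy few noise levels.

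Some limits remain. Theorem 3.2 does not locate the transition inside $1/4<LR^2<\beta_0$, and its constants are worst cases over the horizon $T$. We do not claim that the remainder in Theorem 3.3(b) is optimal. As in [1], the noise is nondegenerate and time discretization is not treated.

## Appendix A. Technical results: optimality

### A.1 The remainder in Theorem 3.1

On the torus, take $b^2=0$ and let $m_1=m_2$ be the point mass at $0$. Let $\psi$ be a smooth function with range $[0,1]$ that equals $1$ on a small ball. Its mean $p=\int\psi\,dm^2(T)$ can be made arbitrarily small. Choose a smooth $w\ge0$, supported in that ball, with $\int w\,dm^2(T)=1$.

For $a\in(0,1)$, use the Doob transform
$$h(t)=e^{(T-t)\Delta}(1-a+aw),\qquad b^1=2\nabla\log h.$$
Itô's formula gives $Z_T=1-a+aw(X_T)$. Hence
$$H=-\mathbb E\log Z_T\le-\log(1-a),\qquad\int\psi\,d(m^1(T)-m^2(T))=a(1-p).$$
By (2.2) and Cauchy–Schwarz, $|\Lambda(\psi)|\le\varepsilon\sqrt{p/2}$. Letting $p\to0$ and then $a\to0$, the ratio of the two sides of (3.1) tends to $1$. ∎

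### A.2 The lower bounds in Theorem 3.2

For every $L$-Lipschitz drift $b^1$ and 1-Lipschitz $\psi$,
$$K_0\ge\operatorname{Lip}\phi^1(0),\qquad K_1^2\ge\tfrac12\sup_x\operatorname{Var}_x\psi(X_T),\tag{A.1}$$
where $X$ is the $b^1$-diffusion. The first inequality follows by taking $b^2=b^1$ and point masses as initial laws.

For the second, start both flows at $x$ and take $b^2=b^1-\lambda\nabla\phi^1$. Put $Q_\lambda=\int_0^T\!\int|\nabla\phi^1|^2\,dm^2\,dt$. Then $\varepsilon=\lambda Q_\lambda^{1/2}$, while (2.4) gives $\mathbf d_1(m^1(T),m^2(T))\ge\lambda Q_\lambda$. So $K_1^2\ge Q_\lambda$. By (2.3) and (2.2), $Q_\lambda\to\frac12\operatorname{Var}_x\psi(X_T)$ as $\lambda\to0$.

Take $b^1=0$ and $\psi=\frac R{2\pi}\sin(2\pi x_1/R)$. Letting $T\to0$ gives $K_0\ge1$, and letting $T\to\infty$ gives $K_1\ge R/(4\pi)$. This completes (ii).

For (iii), we amplify the sign of one coordinate and copy it into groups of doubling size. Parabolic scaling preserves $LR^2$, $K_0$ and $K_1/R$, so let $R=2\pi$. Put $K=L/200$, which we assume large.

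*The drift.* Choose $n$ with $2^{n+1}-1\le d<2^{n+2}-1$, so that $2^n>d/4$. Take disjoint index sets $I_0=\{1\},I_1,\dots,I_n$ with $|I_k|=2^k$. Define
$$S_k(x)=2^{-k}\sum_{i\in I_k}\sin x_i,\qquad\chi(u)=\max\{-1,\min\{1,128u\}\},$$
$$a=\frac8{\sqrt K},\qquad t_k=\frac{\log(1/a)}K+\frac k{8K},\qquad T=t_n.$$
On $[0,t_0)$, the first component of the drift is $K\arcsin(\sin x_1)$. On $[t_{k-1},t_k)$, for $1\le k\le n$, the components $i\in I_k$ are $K\cos(x_i)\,\chi(S_{k-1}(x))$. All other components vanish.

This drift is odd in $x$, and it is $K$-Lipschitz on $[0,t_0)$. At stage $k$, its Jacobian is a diagonal matrix of norm at most $K$ plus a rank-one matrix of norm at most $K2^{k/2}\cdot128\cdot2^{-(k-1)/2}$. It is therefore $L$-Lipschitz.

*A comparison process.* Start $X$ at $a\mathbf e_1$. Define $\tilde X$ on $\mathbb R^d$ with the same starting point and noise, replacing $\arcsin(\sin x_1)$ by $x_1$ and $\chi$ by $1$. Continue it without drift after $T$. Its coordinates are independent.

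For $t\le t_0$,
$$\tilde X^1_t=e^{Kt}\Big(a+\sqrt2\int_0^te^{-Ks}\,dW^1_s\Big).$$
By Doob's inequality, outside an event of probability $1/16+4/K$, the stochastic term in parentheses stays within $a/2$ of zero, and $\tilde X^1$ moves by at most $1/4$ during $[t_0,t_1]$. On this good event, $\tilde X^1\in(0,3/2]$ on $[0,t_0]$ and $S_0(\tilde X)\ge1/128$ on $[t_0,t_1]$.

Now let $k\ge1$ and $i\in I_k$. At time $t_{k-1}$, $\tilde X^i$ is a centered Gaussian, so $\mathbb E\cos^2\tilde X^i\ge1/2$ and $\mathbb E\sin\tilde X^i=0$. During stage $k$, Itô's formula gives $\frac d{dt}\mathbb E\cos^2\tilde X^i\ge-K-2\ge-2K$. Thus $\mathbb E\cos^2\tilde X^i\ge1/4$ throughout the stage, and
$$\frac d{dt}\mathbb E\sin\tilde X^i=K\,\mathbb E\cos^2\tilde X^i-\mathbb E\sin\tilde X^i\ge\frac K8.$$
It follows that $\mathbb ES_k(\tilde X_{t_k})\ge1/64$.

The drift of $\tilde X^i$ is $K$-Lipschitz for a time $1/(8K)$ and zero otherwise. Comparing with the noise-free trajectory by Gronwall's inequality gives $\operatorname{Var}(\sin\tilde X^i_t)\le Ct$. By independence, $\operatorname{Var}S_k(\tilde X_t)\le Ct\,2^{-k}$.

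On $[t_k,t_{k+1}]$, the process $e^{t-t_k}S_k(\tilde X_t)$ is a martingale with mean at least $1/64$, and $e^{t-t_k}\le4/3$. If $S_k<1/128$, this martingale is below $1/96$. Doob's inequality therefore gives
$$\mathbb P\Big(\inf_{[t_k,t_{k+1}]}S_k(\tilde X)<\frac1{128}\Big)\le C\,2^{-k}\,\frac{k+\log K}K.$$

*Conclusion.* For $K$ above a universal constant, all the good events hold together with probability at least $3/4$. On their intersection, $\tilde X$ solves the equation for $X$. By pathwise uniqueness they agree modulo $2\pi$, so $\chi(S_n(X_T))=1$.

The observable $\psi=2^{n/2}\chi(S_n)/128$ is odd and 1-Lipschitz, and we have shown that $\phi^1(0,a\mathbf e_1)\ge2^{n/2}/256$. By oddness, $\phi^1(0,0)=0$. Hence
$$\operatorname{Lip}\phi^1(0)\ge\frac{2^{n/2}}{256a}\ge c\sqrt{dL}.$$
Since $T\ge1/K$, inequality (5.4) then gives $\sup_x\operatorname{Var}_x\psi(X_T)\ge cd$. Both claims of (iii) follow from (A.1). ∎

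### A.3 The exponents in Theorem 3.3(d)

We construct labelled data whose label is lost within a window of noise levels of length $O(d^{-1/2})$. We first work on $\mathbb R^d$ with $\delta=0$.

*A random code.* Let $M=\lceil2^{d/2}\rceil$. Draw independent points $x_1,\dots,x_M\sim\mathcal N(0,I)$ and independent uniform signs $\sigma_1,\dots,\sigma_M$. The Chernoff bound gives $\mathbb P(|x_1-x_2|\le\sqrt d/3)\le(e/18)^{d/2}$. So all pairwise distances exceed $\sqrt d/3$, except with probability $2(2e/9)^{d/2}=o(1)$.

Let $i_*$ be a uniform index and $Y_r=x_{i_*}+\sqrt{2r}\,G$. Write $\gamma_s$ for the density of $\mathcal N(0,sI)$, and set
$$\ell_j=\log\frac{\gamma_{2r}(Y_r-x_j)}{\gamma_{1+2r}(Y_r)},\qquad S=\sum_je^{\ell_j},\qquad p_j=e^{\ell_j}/S.$$
The $p_j$ are the posterior probabilities of the index. We have
$$\ell_{i_*}=\frac d2\log\Big(1+\frac1{2r}\Big)+\frac12\Big(\frac{|Y_r|^2}{1+2r}-|G|^2\Big).$$
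Averaged over the code, the last term is half a difference of two $\chi^2_d$ variables. It has mean $0$ and variance at most $2d$, so its absolute value is at most $20\sqrt d$ with probability at least $0.995$.

Define $r_-<r_+$ by
$$\frac d2\log\Big(1+\frac1{2r_\pm}\Big)=\log M\mp40\sqrt d.$$
Then $r_\pm=\frac12+O(d^{-1/2})$.

*At $r_-$ the index can be recovered.* With probability at least $0.995$, $e^{\ell_{i_*}}\ge Me^{20\sqrt d}$. Also $\mathbb E\sum_{j\ne i_*}e^{\ell_j}=M-1$. By Markov's inequality, $\mathbb Ep_{i_*}\ge0.99$ for large $d$.

*At $r_+$ the index is lost.* With probability at least $0.995$, $e^{\ell_{i_*}}\le Me^{-20\sqrt d}$. Given the code, $S/M$ is the density of the law of $Y_r$ relative to $\gamma_{1+2r}$, evaluated at $Y_r$. Hence $\mathbb P(S/M\le e^{-10\sqrt d})\le e^{-10\sqrt d}$. So $\mathbb Ep_{i_*}\le0.01$ for large $d$.

For a fixed code and fixed signs, let $V_0(r)=\mathbb E\operatorname{Var}(\sigma_{i_*}\mid Y_r)\in[0,1]$. Its average over signs and codes is $1-\mathbb E\sum_jp_j^2=1-\mathbb Ep_{i_*}$. The nonnegative variable $V_0(r_-)+1-V_0(r_+)$ therefore has mean at most $0.02$. By Markov's inequality, we can fix a $\sqrt d/3$-separated code and signs with
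$$V_0(r_+)-V_0(r_-)\ge3/4.$$

*Transfer to the torus.* Let $\mu$ be uniform on this code in $R\mathbb T^d$. For large $R$, the distances between codewords are unchanged. The signs extend to an observable $\psi$ with values in $[-1,1]$ and $\operatorname{Lip}\psi\le6/\sqrt d$.

As $R\to\infty$, the Euclidean observation lies in the fundamental cube with probability tending to one. Since the labels are bounded, the minimum mean-square errors on the torus converge to $V_0(r_\pm)$. Replacing $\psi(Y_0)$ by $\psi(Y_\delta)$ changes their square roots by at most $6\sqrt{2\delta}$. Take $T=1$, $R$ large and $\delta<1/4$ small. Then (6.1) gives
$$2\int_{r_-}^{r_+}g^2=V(r_+)-V(r_-)\ge\tfrac12.$$

*The score error.* Let $v=\mathbf 1_{[r_-,r_+]}\nabla\phi_r$ and $\xi=\lambda v$. By Cauchy–Schwarz,
$$\Lambda(\psi)=2\lambda\int_{r_-}^{r_+}g^2\ \ge\ \lambda\Big(\int_{r_-}^{r_+}g^2\Big)^{1/2}\ \ge\ \frac{\int_\delta^T\|\xi\|_r\,dr}{\sqrt{r_+-r_-}}\ \ge\ cd^{1/4}\int_\delta^T\|\xi\|_r\,dr.$$
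Since $\mathcal J=O(\lambda^2)$, Theorem 3.1 gives $\int\psi\,d(m_g-\eta(\delta))\ge\Lambda(\psi)/2$ for small $\lambda$. The $\mathbf d_1$ bound follows from $\operatorname{Lip}\psi\le6/\sqrt d$. The TV bound follows from $|\psi|\le1$ and $r-\delta\ge1/8$ on $[r_-,r_+]$. ∎
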